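\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,geometry}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dto}{\xrightarrow{\mathrm{d}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Honest Confidence Intervals for the Point of Asymmetry in Contractive Nonparametric GARCH Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The point of asymmetry of a news impact curve (NIC) is the return after which volatility is lowest. Its estimated value depends heavily on the parametric form of the curve. We construct a confidence interval for this point, within a given bounded range, in the model $\sigma_{t+1}^2=g(x_t,\sigma_t^2)$ with $g$ and the innovation density unknown. The interval uses standard normal critical values. Its asymptotic coverage is uniform over smooth positive innovation densities and over recursions that are Lipschitz on a logarithmic scale, contract in $\sigma^2$ and satisfy a drift condition. Coverage does not require convexity, additivity or a finite variance of the returns. If the slopes of the NIC are comparable to those of a convex function, the length has the best possible order at each individual curve, with no logarithmic loss, provided this order is $o((\log n)^{-8})$. At a Two-Slope A-GARCH with positive slopes, the best order is $n^{-1/5}$ rather than $n^{-1/2}$. For curves that may be flat above their minimum, we give a lower confidence bound that loses a factor $\log\log n$ in sample size, and we show that this loss cannot be avoided uniformly over convex curves.
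\end{abstract}

\section{Introduction}
A first order GARCH model for a return $x_t$ has the form
\begin{equation}\label{eq:model}
x_t=\sigma_tz_t,\qquad \sigma_{t+1}^2=g(x_t,\sigma_t^2),
\end{equation}
with iid innovations $z_t$. The map $x\mapsto g(x,\sigma^2)$ is the news impact curve (NIC) of Engle and Ng (1993). Frederiksen and Vilandt (2026), henceforth FV, draw attention to two features of this curve for stock returns: its minimizer $\gamma$, the \emph{point of asymmetry}, appears to be positive, and the curve is often flat to the right of $\gamma$. They test both features in the Two-Slope A-GARCH (TS-AGARCH) model
\begin{equation}\label{eq:ts}
g(x,\sigma^2)=\omega+\bigl(\alpha_1\I(x\geq\gamma)+\alpha_2\I(x<\gamma)\bigr)(x-\gamma)^2+\beta\sigma^2,
\end{equation}
where they prove that the quasi maximum likelihood estimator (QMLE) is $\sqrt n$-consistent. They also show how much the answers depend on the specification. For the FTSE 100, imposing $\alpha_1=\alpha_2$ doubles the estimate of $\gamma$. For the S\&P 500, imposing $\gamma=0$, as in the GJR model of Glosten et al.\ (1993), reverses the verdict on flatness. The same objection can be raised against \eqref{eq:ts}, which infers the bottom of the curve from the assumption that both branches are exactly quadratic. We ask what can be learned about $\gamma$ when no functional form is imposed on $g$.\smallskip

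Our main result is a confidence interval $(L_n,U_n)$ for the point of asymmetry, within a given bounded range, in the model \eqref{eq:model}. The interval is \emph{honest}: its asymptotic coverage is uniform over a nonparametric class (Theorem \ref{thm:coverage}). In this class, $g$ is Lipschitz on a logarithmic scale, contracts in $\sigma^2$ and satisfies a drift condition, and $z_t$ has a smooth positive density. The curve need not be differentiable or convex, $g$ need not be additive, and $\E[x_t^2]$ and $\E[z_t^4]$ may be infinite. Only standard normal critical values are used. The events $L_n\geq0$ and $U_n<\infty$ give nonparametric counterparts of the tests of $\gamma=0$ and $\alpha_1=0$ in FV.\smallskip

We then determine how short an honest interval can be. Suppose that the slopes of the NIC are within constant factors of those of a convex function $\psi$. Let $\rho_n$ be the largest distance $r$ for which $nr(\psi(\gamma\pm r)-\psi(\gamma))^2\leq1$ on at least one side of $\gamma$. If $\rho_n=o((\log n)^{-8})$, our interval has length $O_P(\rho_n)$, although it uses no knowledge of $\psi$ (Theorem \ref{thm:length}). At the usual confidence levels, no honest interval has length $o_P(\rho_n)$ at any such curve (Theorem \ref{thm:lower}). The optimal length is thus $n^{-1/3}$ at a V-shaped minimum and $n^{-1/5}$ at a TS-AGARCH with positive slopes. In particular, the $\sqrt n$-rate of FV cannot be retained once the functional form is dropped, even if the model is known to be additive with a convex NIC.\smallskip

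If the right branch is flat, then $\rho_n=\infty$, and the object of interest is the lower bound $L_n$ for the point at which the curve stops falling. We obtain a bound whose accuracy depends only on the left branch, with $n$ replaced by $n/\log\log n$. This loss cannot be removed uniformly over convex curves. Adaptation to the shape of the NIC is therefore free for the two-sided interval, but not for the one-sided bound. At a TS-AGARCH with $\alpha_1=0$, the loss is avoided by starting our procedure at the QMLE. The resulting bound has the optimal accuracy $n^{-1/5}$, and it remains honest when \eqref{eq:ts} is false (Corollary \ref{cor:ts}).\smallskip

Earlier work on nonparametric GARCH models concerns estimation of the curve or of the volatility. B\"uhlmann and McNeil (2002) introduced an iterative algorithm for \eqref{eq:model}, and Meister and Krei\ss{} (2016) and Deng, Shen and Chan (2026) study other estimators. Linton and Mammen (2005) obtain pointwise limit theory for a smooth NIC in an additive model. Nikolaishvili (2026) constructs simultaneous bands for average responses to shifts in the return, given finitely many observed conditioning variables. We know of no honest interval for the minimizer of the NIC in a nonparametric model with volatility feedback.\smallskip

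The closest result is that of Cai, Chen and Zhu (2024) for a convex regression function with independent Gaussian noise of known variance. They construct an interval for the minimizer whose expected length is optimal, up to a constant, at each convex function with a unique minimizer; see also Deng, Han and Sen (2023). Our $\rho_n$ is a version of their local modulus. We also adopt their ideas of dyadic localization and of filling in the bottom of the curve to obtain a lower bound. Their guarantees hold in finite samples, whereas ours are asymptotic. On the other hand, our coverage does not rest on convexity, we treat flat branches, and, above all, \eqref{eq:model} is not a regression on $x_t$. The unobserved state $\sigma_t^2$ affects both $x_t$ and $x_{t+1}$, and a regression that ignores it can find asymmetry in a symmetric GARCH model (Remark \ref{rem:confounding}).\smallskip

The difficulty in the proofs is that our forecast of the state has an error of order about $n^{-1/4}$. This is much larger than the variation of the NIC over the optimal interval, which is $n^{-2/5}$ at a TS-AGARCH. We therefore do not estimate $g$. We group the dates into strata of similar forecast volatility, and within each stratum we compare the two halves of a short window of returns. The resulting statistic is of the type of Mantel and Haenszel (1959), studentized as in Shah and Peters (2020). As in Chernozhukov et al.\ (2018), its bias is a product of two errors. Here the product has an extra small factor, since volatility has little influence on which half of a short window a return falls in. For a window of length $h$ and a forecast error $e_n$, the resulting standardized bias is of order
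\begin{equation*}
n^{1/2}h^{3/2}e_n^2 .
\end{equation*}
It vanishes unless $h$ is almost of constant order. We apply the statistic to windows that close in on a starting value, and stop at the first non-rejection. As in other fixed-sequence procedures (see Hsu and Berger 1999), no correction for multiplicity is needed.\smallskip

Section \ref{sec:process} introduces the model class, Section \ref{sec:construction} constructs the interval, and Section \ref{sec:asymptotics} states its asymptotic properties and the lower bounds. The proofs are in the Appendix. We do not study finite sample performance.

\section{The nonparametric GARCH process}\label{sec:process}
Write $v_t=\sigma_t^2$. We observe $x_1,\dots,x_n$ from \eqref{eq:model}, where the $z_t$ have density $f$ and are independent of $v_1$. A model $P$ consists of $g$, $f$ and the law of $v_1$. Let $\xi(x)=\mathrm{sgn}(x)\log(1+|x|)$. For constants $K\geq1$ and $\kappa,s\in(0,1)$, let $\mathcal P$ be the class of models that satisfy the following conditions.
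\begin{itemize}
\item[(A1)] $\E[z_1^2]=1$ and $f>0$. The function $\log f$ has a $K$-Lipschitz derivative, and $|\log f(0)|+|(\log f)'(0)|\leq K$.
\item[(A2)] $g\geq1/K$, $g(0,1)\leq K$, and, for all $x,y\in\mathbb R$ and $v,w>0$,
\begin{align*}
|\log g(x,v)-\log g(y,w)|&\leq K|\xi(x)-\xi(y)|+|\log v-\log w|,\\
|g(x,v)-g(x,w)|&\leq\kappa|v-w|.
\end{align*}
\item[(A3)] $v_1\geq1/K$, $\E[v_1^s]\leq K$, and $\E[g(\sqrt v z_1,v)^s]\leq\kappa v^s+K$ for all $v>0$.
\end{itemize}
Our procedures do not use $K$, $\kappa$ or $s$. Condition (A1) holds for the normal and the scaled Student's $t$ densities. The first inequality in (A2) bounds the elasticities of $g$. It allows kinks and polynomial growth, but not jumps.

We fix $B>0$ and search for the point of asymmetry in $[-B,B]$, using returns in $\mathcal X=[-5B,5B]$. We call $\gamma\in\mathcal X$ a \emph{point of asymmetry} if, for every $v$, the function $g(\cdot,v)$ is non-increasing on $[-5B,\gamma]$ and non-decreasing on $[\gamma,5B]$. The set $\Gamma(P)$ of such points is a closed interval, possibly a single point or empty.

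Our results on length concern the subclass $\mathcal C\subset\mathcal P$ defined by one more condition.
\begin{itemize}
\item[(A4)] There is a convex function $\psi$ on $\mathbb R$, with smallest minimizer $\gamma\in[-B,B]$, such that for every $v$ and almost every $x\in\mathcal X$,
\begin{equation*}
\partial g(x,v)/\partial x=\theta(x,v)\psi'(x),\qquad 1/K\leq\theta(x,v)\leq K.
\end{equation*}
\end{itemize}
The leading case is $g(x,v)=\psi(x)+\beta v$, but (A4) also allows non-convex curves, and slopes that change with the level of volatility. For $P\in\mathcal C$ and real $\nu>0$, let
\begin{equation}\label{eq:rho}
D_\pm(r)=\psi(\gamma\pm r)-\psi(\gamma),\qquad \rho_\nu^\pm=\sup\{r>0:\nu rD_\pm(r)^2\leq1\},
\end{equation}
and $\rho_\nu=\max\{\rho_\nu^-,\rho_\nu^+\}$. If $D_\pm(r)$ is of exact order $r^p$ as $r\downarrow0$, then $\rho_n^\pm$ is of exact order $n^{-1/(2p+1)}$. If $\psi$ is constant on $[\gamma,\infty)$, then $\rho_n^+=\infty$.

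\begin{remark}\label{rem:ts}
Consider a stationary TS-AGARCH with $\alpha_2>0$ and $|\gamma|\leq B$ that satisfies (A1) and the stationarity condition of FV,
\begin{equation*}
\E\bigl[\log\bigl(\beta+(\alpha_1\I(z_1\geq0)+\alpha_2\I(z_1<0))z_1^2\bigr)\bigr]<0.
\end{equation*}
It belongs to $\mathcal C$ for suitable constants. Conditions (A2) and (A4) follow by differentiation, as $\beta<1$, and the drift inequality in (A3) is established in the proof of Theorem 2.1 of FV.
\end{remark}

\subsection{Stochastic properties}
The chain $\{v_t\}$ need not be irreducible, since $g$ may be constant in $x$, and it need not be started from a stationary law. The following uniform law of large numbers is all we need.

\begin{theorem}\label{thm:lln}
For $P\in\mathcal P$, $\sup_t\E[v_t^s]\leq K/(1-\kappa)$. Let $\Lambda$ be the set of $1$-Lipschitz functions from $[1/K,\infty)$ to $[-1,1]$. Then, for any non-random sets $\mathcal T\subset\{1,\dots,n\}$,
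\begin{equation*}
\sup_{P\in\mathcal P}\E\Bigl[\sup_{\varphi\in\Lambda}\Bigl|n^{-1}\sum_{t\in\mathcal T}\bigl(\varphi(v_t)-\E[\varphi(v_t)]\bigr)\Bigr|\Bigr]\to0,\qquad n\to\infty.
\end{equation*}
\end{theorem}

\section{Construction of the interval}\label{sec:construction}
\subsection{Volatility strata}
A \emph{stratification} gives each date $t\leq n$ a label $k_t$, which is a function of $x_1,\dots,x_{t-1}$ with values in a fixed set of $J_n$ elements. Let $d(v,w)=\min\{1,|\log v-\log w|\}$. The stratification has \emph{error} $e_n$ if, for every $P\in\mathcal P$, there are non-random numbers $w_k\geq1/K$ such that
\begin{equation}\label{eq:error}
n^{-1}\sum_{t=1}^n\E[d(v_t,w_{k_t})^2]\leq e_n^2 .
\end{equation}
The $w_k$ need not be known.

The following stratification is a sequential version of the iteration of B\"uhlmann and McNeil (2002). It is applied to a small power of $|x_t|$, which makes heavy tails harmless. Let $\ell=\lceil(\log n)^2\rceil$, $\delta=n^{-1/4}$ and $y_t=\min\{|x_t|^{1/\ell},2\}$. Partition the set $\{x:|\xi(x)|\leq\ell\}$ into bins according to the value of $\lfloor\xi(x)/(\ell\delta)\rfloor$, and let its complement be one further bin. Start from $\hat u_t^{(0)}=1$, and do the following for $i=1,\dots,\ell^2$.
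\begin{enumerate}
\item Assign each date $t\geq2$ to the cell given by the bin of $x_{t-1}$ and the integer $\lfloor\hat u_{t-1}^{(i-1)}/\delta\rfloor$. Date $1$ has a cell of its own.
\item Let $\hat u_t^{(i)}$ be the average of $y_r$ over the dates $r<t$ in the same cell as $t$, and let $\hat u_t^{(i)}=1$ if there are none.
\end{enumerate}
Finally, set $k_t=\lfloor\hat u_t^{(\ell^2)}/\delta\rfloor$. The computation takes $O(n(\log n)^4)$ operations.

\begin{theorem}\label{thm:strata}
This stratification has $J_n\leq3n^{1/4}$ labels and error $e_n=O(n^{-1/4}(\log n)^{9/2})$.
\end{theorem}

In what follows, we may use any stratification and any sequence $H_n\in(0,1]$ such that
\begin{equation}\label{eq:S}
\varepsilon_n:=J_nn^{-1/3}+J_n^{1/2}e_n+n^{1/2}H_n^{3/2}e_n^2=o((\log n)^{-2}).
\end{equation}
By Theorem \ref{thm:strata}, the stratification above satisfies \eqref{eq:S} whenever $H_n=O((\log n)^{-8})$. Hence \eqref{eq:S} places no further restriction on the model. The statements in the Introduction refer to $H_n=(\log n)^{-8}$.

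\subsection{Testing the slope on a window}
With $n_1=\lfloor n/2\rfloor$, define the blocks $\mathcal T_1=\{1,\dots,n_1-1\}$ and $\mathcal T_2=\{n_1+1,\dots,n-1\}$. A \emph{window} is an interval $I=[b,b+h)\subset\mathcal X$ with $n^{-1/3}\leq h\leq2B$. Given a window, let
\begin{equation*}
\iota_t=\I(x_t\in I),\qquad A_t=\I(x_t\geq b+h/2),\qquad Y_t=\I(|x_{t+1}|>1).
\end{equation*}
Given also a block $\mathcal T$, let $\bar A_k$ and $\bar Y_k$ be the averages of $A_t$ and $Y_t$ over the dates $t\in\mathcal T$ with $\iota_t=1$ and $k_t=k$. Define $N=\sum_{t\in\mathcal T}\iota_t$ and
\begin{equation*}
S=\sum_{t\in\mathcal T}\iota_t(A_t-\bar A_{k_t})(Y_t-\bar Y_{k_t}),\qquad
V=\sum_{t\in\mathcal T}\iota_t(A_t-\bar A_{k_t})^2(Y_t-\bar Y_{k_t})^2 .
\end{equation*}
The test statistic is
\begin{equation}\label{eq:T}
T(I)=\frac{S}{\chi\sqrt V},\qquad \chi=\max\{1,h/H_n\}^{3/2},
\end{equation}
with $T(I)=0$ if $V=0$. Negative values indicate that the NIC falls on $I$. The factor $\chi$ protects against bias on long windows, and equals one when $h\leq H_n$.

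\begin{remark}\label{rem:confounding}
Some adjustment for volatility is necessary. Consider a stationary symmetric GARCH model, $g(x,v)=\omega+\alpha x^2+\beta v$, with $\alpha,\beta>0$, $\E[\sigma_t]<\infty$ and $f'$ bounded. Then
\begin{equation*}
\E[x_{t+1}^2\mid x_t=x]=\omega+\alpha x^2+\beta\,\frac{\E[\sigma_tf(x/\sigma_t)]}{\E[\sigma_t^{-1}f(x/\sigma_t)]}.
\end{equation*}
The derivative at $x=0$ is a positive multiple of $f'(0)\,\mathrm{Cov}(\sigma_t,\sigma_t^{-2})$, and the covariance is negative. If $f'(0)>0$, this regression is strictly falling at zero, although the NIC has its minimum there.
\end{remark}

\subsection{The interval and its starting value}
Let $h_j=2^{1-j}B$, and let $j_n$ be the largest $j$ with $h_j\geq n^{-1/3}$. A \emph{starting value} $\hat\gamma_n$ is any function of $x_1,\dots,x_{n_1}$ with values in $[-B,B]$. For $j=0,\dots,j_n$, let
\begin{equation*}
I_j^-=[\hat\gamma_n-2h_j,\hat\gamma_n-h_j),\qquad I_j^+=[\hat\gamma_n+h_j,\hat\gamma_n+2h_j).
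\end{equation*}
Fix $a\in(0,1/2)$, and let $q>0$ be the $(1-a)$-quantile of the $\mathrm N(0,1)$-distribution. With $T$ computed on the block $\mathcal T_2$, define
\begin{equation}\label{eq:LU}
\begin{aligned}
L_n&=\max\{\hat\gamma_n-2h_j:\ T(I_i^-)<-q\text{ for all }i\leq j\},\\
U_n&=\min\{\hat\gamma_n+2h_j:\ T(I_i^+)>q\text{ for all }i\leq j\},
\end{aligned}
\end{equation}
where $\max\emptyset=-\infty$ and $\min\emptyset=\infty$.

One possible starting value is the TS-AGARCH QMLE of $\gamma$, truncated to $[-B,B]$. A nonparametric one is given by \emph{bisection with threshold} $\lambda\geq0$. Declare a window to be falling if $S<-\lambda\chi\sqrt N$ on the block $\mathcal T_1$. Set $b_2=0$ and, for $j=2,\dots,j_n$,
\begin{equation}\label{eq:bisection}
b_{j+1}=\begin{cases}
b_j-h_j,&\text{if }[b_j-h_j,b_j)\text{ is not declared falling},\\
b_j+h_j,&\text{if }[b_j-h_j,b_j)\text{ and }[b_j,b_j+h_j)\text{ are both declared falling},\\
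b_j,&\text{otherwise}.
\end{cases}
\end{equation}
The starting value is $\hat\gamma_n=b_{j_n+1}$.

\section{Asymptotic properties of the interval}\label{sec:asymptotics}
Our first main result gives uniform coverage. It does not use (A4), and the starting value may be inconsistent.

\begin{theorem}\label{thm:coverage}
Suppose that \eqref{eq:S} holds, and let $\hat\gamma_n$ be any starting value. Then the following holds as $n\to\infty$, uniformly over $P\in\mathcal P$ and $\gamma\in\mathcal X$.
\begin{itemize}
\item[(a)] If $g(\cdot,v)$ is non-decreasing on $[\gamma,5B]$ for every $v$, then $\P(L_n\geq\gamma)\leq a+o(1)$.
\item[(b)] If $g(\cdot,v)$ is non-increasing on $[-5B,\gamma]$ for every $v$, then $\P(U_n\leq\gamma)\leq a+o(1)$.
\end{itemize}
In particular,
\begin{equation*}
\liminf_{n\to\infty}\ \inf_{P\in\mathcal P}\P\bigl(\Gamma(P)\subset(L_n,U_n)\bigr)\geq1-2a .
\end{equation*}
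\end{theorem}

By (a) with $\gamma=0$, rejecting when $L_n\geq0$ is a test of asymptotic level $a$ of the hypothesis that the NIC does not fall anywhere on $[0,5B]$. This hypothesis contains the GJR model. By (b) with $\gamma=5B$, rejecting when $U_n<\infty$ is a test of asymptotic level $a$ of the hypothesis that the NIC does not rise anywhere on $\mathcal X$. This hypothesis contains the TS-AGARCH with $\alpha_1=0$.

The second main result gives the length. It allows the model to change with $n$, and is in this sense uniform. Let $n'=n/\log\log n$ and $(y)_+=\max\{y,0\}$.

\begin{theorem}\label{thm:length}
Suppose that \eqref{eq:S} holds, and let the data be generated by any sequence $P_n\in\mathcal C$, to which $\gamma$ and the quantities in \eqref{eq:rho} refer.
\begin{itemize}
\item[(a)] For any starting value, $(\gamma-L_n)_+=O_P(\rho_n^-+|\hat\gamma_n-\gamma|)$ if $\rho_n^-=o(H_n)$, and $(U_n-\gamma)_+=O_P(\rho_n^++|\hat\gamma_n-\gamma|)$ if $\rho_n^+=o(H_n)$.
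\item[(b)] If $\rho_n=o(H_n)$ and $\hat\gamma_n$ is obtained by bisection with $\lambda=0$, then
\begin{equation*}
|\hat\gamma_n-\gamma|+(U_n-L_n)=O_P(\rho_n).
\end{equation*}
\item[(c)] If $\rho_{n'}^-=o(H_n)$ and $\hat\gamma_n$ is obtained by bisection with $\lambda=2\sqrt{\log\log n}$, then, whatever the value of $\rho_n^+$,
\begin{equation*}
|\hat\gamma_n-\gamma|+|L_n-\gamma|=O_P(\rho_{n'}^-).
\end{equation*}
\end{itemize}
\end{theorem}

The third main result gives the matching lower bounds. We call intervals $\widetilde I_n$, respectively lower bounds $\widetilde L_n$, based on $x_1,\dots,x_n$, \emph{honest} if, for every choice of $K$, $\kappa$ and $s$,
\begin{equation*}
\P(\gamma\notin\widetilde I_n)\leq2a+o(1),\qquad\text{respectively}\qquad\P(\widetilde L_n\geq\gamma)\leq a+o(1),
\end{equation*}
uniformly over $P\in\mathcal P$ and $\gamma\in\Gamma(P)$. With the stratification of Theorem \ref{thm:strata} and $H_n=O((\log n)^{-8})$, both $(L_n,U_n)$ and $L_n$ are honest by Theorem \ref{thm:coverage}.

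\begin{theorem}\label{thm:lower}
Let $\widetilde I_n$ and $\widetilde L_n$ be honest. In each of the following statements, $\eta>0$ is any sufficiently small number, and the constant $C$ does not depend on $\eta$.
\begin{itemize}
\item[(a)] For every sequence $P_n\in\mathcal C$ with $\rho_n\to0$,
\begin{equation*}
\liminf_{n\to\infty}\P\bigl(\mathrm{length}(\widetilde I_n)\geq\eta\rho_n\bigr)\geq1-4a-C\eta .
\end{equation*}
\item[(b)] For every TS-AGARCH as in Remark \ref{rem:ts}, including those with $\alpha_1=0$,
\begin{equation*}
\liminf_{n\to\infty}\P\bigl(\gamma-\widetilde L_n>\eta n^{-1/5}\bigr)\geq1-a-C\eta^{5/2}.
\end{equation*}
\item[(c)] For suitable $K$, $\kappa$ and $s$, there is a sequence $P_n\in\mathcal C$ of additive models, with convex NICs that are constant on $[\gamma,\infty)$, such that $\rho_{n'}^-=O(n^{-1/8})$, $\rho_n^-=o(\rho_{n'}^-)$, and
\begin{equation*}
\liminf_{n\to\infty}\P\bigl(\gamma-\widetilde L_n>\eta\rho_{n'}^-\bigr)\geq1-a-C\eta^3 .
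\end{equation*}
\end{itemize}
\end{theorem}

For $a<1/4$, part (a) shows that the order in Theorem \ref{thm:length}(b) is optimal at every curve to which that result applies. Part (c) shows that $n'$ cannot be replaced by $n$ in Theorem \ref{thm:length}(c). A loss of this type is familiar from adaptive testing (see Spokoiny 1996).

\begin{remark}
If the true model has the form $g(x,v)=\psi(x)+\beta v$ with $\psi$ convex, then so do all the alternatives in the proof of Theorem \ref{thm:lower}, with the same $\beta$ and $f$. The lower bounds therefore remain true if additivity, convexity, $\beta$ and $f$ are all known. In terms of rates, nothing is lost by not knowing them.
\end{remark}

For the TS-AGARCH, $\rho_n^-=(\alpha_2^2n)^{-1/5}$ and $\rho_n^+=(\alpha_1^2n)^{-1/5}$. By Theorem 4.2 of FV, the QMLE is $\sqrt n$-consistent under their stationarity condition if $\E[z_1]=0$, $\E[z_1^4]<\infty$, and the parameter is interior to their parameter space, except that $\alpha_1$ may be zero. Theorem \ref{thm:length}(a) therefore has the following consequence.

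\begin{corollary}\label{cor:ts}
Use the stratification of Theorem \ref{thm:strata}, with $H_n=O((\log n)^{-8})$ and $n^{1/5}H_n\to\infty$, and let $\hat\gamma_n$ be the truncated QMLE based on $x_1,\dots,x_{n_1}$. Then $(L_n,U_n)$ and $L_n$ are honest. If the data follow a TS-AGARCH as in Remark \ref{rem:ts} that satisfies the conditions just listed, then $|L_n-\gamma|=O_P(n^{-1/5})$, also when $\alpha_1=0$. If $\alpha_1>0$, then $U_n-L_n=O_P(n^{-1/5})$.
\end{corollary}

\begin{remark}
There is no need to choose between the three starting values. Computing \eqref{eq:LU} for each of them with $a/3$ in place of $a$, and intersecting the results, gives an honest interval that satisfies all the bounds above on the length and on $(\gamma-L_n)_+$.
\end{remark}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\small
\item B\"uhlmann, P. and A. J. McNeil (2002). An algorithm for nonparametric GARCH modelling. \emph{Computational Statistics \& Data Analysis} 40, 665--683.
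\item Cai, T. T., R. Chen and Y. Zhu (2024). Estimation and inference for minimizer and minimum of convex functions: optimality, adaptivity and uncertainty principles. \emph{Annals of Statistics} 52. arXiv:2305.00164.
\item Cesa-Bianchi, N. and G. Lugosi (2006). \emph{Prediction, Learning, and Games}. Cambridge University Press.
\item Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21, C1--C68.
\item Deng, H., Q. Han and B. Sen (2023). Inference for local parameters in convexity constrained models. \emph{Journal of the American Statistical Association} 118.
\item Deng, R., G. Shen and N. H. Chan (2026). Nonparametric GARCH: an iterated neural estimator. arXiv:2611.04157.
\item Doukhan, P. and M. H. Neumann (2019). Absolute regularity of semi-contractive GARCH-type processes. \emph{Journal of Applied Probability} 56, 91--115.
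\item Engle, R. F. and V. K. Ng (1993). Measuring and testing the impact of news on volatility. \emph{Journal of Finance} 48, 1749--1778.
\item Frederiksen, J. F. and F. Vilandt (2026). Two-Slope A-GARCH: quasi maximum likelihood estimation and empirical evidence. arXiv:2610.40047.
\item Glosten, L. R., R. Jagannathan and D. E. Runkle (1993). On the relation between the expected value and the volatility of the nominal excess return on stocks. \emph{Journal of Finance} 48, 1779--1801.
\item Hairer, M., J. C. Mattingly and M. Scheutzow (2011). Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. \emph{Probability Theory and Related Fields} 149, 223--259.
\item Hall, P. and C. C. Heyde (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\item Hsu, J. C. and R. L. Berger (1999). Stepwise confidence intervals without multiplicity adjustment for dose--response and toxicity studies. \emph{Journal of the American Statistical Association} 94, 468--482.
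\item Linton, O. and E. Mammen (2005). Estimating semiparametric ARCH($\infty$) models by kernel smoothing methods. \emph{Econometrica} 73, 771--836.
\item Mantel, N. and W. Haenszel (1959). Statistical aspects of the analysis of data from retrospective studies of disease. \emph{Journal of the National Cancer Institute} 22, 719--748.
\item Meister, A. and J.-P. Krei\ss{} (2016). Statistical inference for nonparametric GARCH models. \emph{Stochastic Processes and their Applications} 126, 3009--3040.
\item Nikolaishvili, G. (2026). Uniform inference on impulse response surfaces. arXiv:2612.32105.
\item Shah, R. D. and J. Peters (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Annals of Statistics} 48, 1514--1538.
\item Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. \emph{Annals of Statistics} 24, 2477--2498.
\end{list}

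\appendix
\section{Appendix}
Throughout, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on $K$, $\kappa$, $s$ and $B$. We take $n$ sufficiently large. Let $\F_t=\sigma(v_1,z_1,\dots,z_t)$, so that $v_t$ and $k_t$ are $\F_{t-1}$-measurable. Given $\F_{t-1}$, the return $x_t$ has density $p_{v_t}$, where $p_v(x)=v^{-1/2}f(xv^{-1/2})$. By (A1), $|\log f|$ and $|(\log f)'|$ are bounded on each compact set, uniformly over $\mathcal P$. In particular, $p_v(x)\leq C$ for $x\in\mathcal X$ and $v\geq1/K$. We write $\KL$ for the Kullback--Leibler divergence.

\subsection{Proof of stochastic properties}
\noindent\textbf{Proof of Theorem \ref{thm:lln}:} By (A3), $\E[v_{t+1}^s]\leq\kappa\E[v_t^s]+K$, which gives the moment bound. For the second claim, we couple the returns as in Doukhan and Neumann (2019), and use a truncated metric as in Hairer et al.\ (2011).

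Fix $t$, and start two copies of the volatility chain from independent variables, each with the law of $v_t$. When the copies are at $v$ and $w$, draw their returns from the maximal coupling of $p_v$ and $p_w$. By Lemma \ref{lem:scale}, the returns differ with probability at most $C|v-w|$. If they agree, the distance between the copies contracts by the factor $\kappa$. Let $d_i$ be the value of $\min\{1,C_1|v-w|\}$ after $i$ steps. On the event $d_i<1$, the conditional expectation of $d_{i+1}$ is at most $(\kappa+C/C_1)d_i$. We choose $C_1$ such that $\kappa+C/C_1<1$. As $d_{i+1}\leq1$, the sequence $\{d_i\}$ is then a supermartingale.

Fix $R>1$, and choose $k\geq1$ with $C_1\kappa^kR\leq1/2$. Suppose that both copies are at most $R$ after $i$ steps. By (A2), $g(x,v)\leq C+\kappa v$ for $|x|\leq1$. Moreover, $p_v$ is bounded away from zero on $[-1,1]$ when $v\geq1/K$ is bounded. Hence the next $k$ returns agree and lie in $[-1,1]$ with a probability that is bounded below, and in that case $d_{i+k}\leq1/2$. Whether $d_i=1$ or $d_i<1$, the conditional expectation of $d_{i+k}$ is therefore at most $(1-\eta)d_i$, where $\eta>0$ depends only on $R$ and the constants of the class. Both copies obey the moment bound, so
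\begin{equation*}
\E[d_{i+k}]\leq(1-\eta)\E[d_i]+\eta CR^{-s},\qquad\text{and hence}\qquad\E[d_i]\leq(1-\eta)^{\lfloor i/k\rfloor}+CR^{-s}.
\end{equation*}
As $R$ is arbitrary, $\E[d_i]\to0$ as $i\to\infty$, uniformly in $t$ and $P$.

The second copy is independent of the initial value of the first. Therefore $|\mathrm{Cov}(\varphi(v_t),\varphi(v_{t+i}))|\leq C\E[d_i]$ for $\varphi\in\Lambda$, and the variance of $n^{-1}\sum_{t\in\mathcal T}\varphi(v_t)$ tends to zero, uniformly in $P$ and $\varphi$. For $\epsilon>0$, the Arzel\`a--Ascoli theorem gives a finite $\epsilon$-net of $\Lambda$ in the supremum norm on $[1/K,R]$. Replacing $\varphi$ by its neighbor in the net changes the expected supremum by at most $2\epsilon+CR^{-s}$. Letting $n\to\infty$, and then $\epsilon\to0$ and $R\to\infty$, completes the proof. \hfill$\square$

\begin{lemma}\label{lem:scale}
Let $v,w\geq1/K$. If $|v-w|\leq1$, then $\KL(p_v\|p_w)\leq C(v-w)^2$. For all such $v$ and $w$, without the restriction on $|v-w|$, the total variation distance between $p_v$ and $p_w$ is at most $C|v-w|$.
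\end{lemma}
\noindent\textbf{Proof:} Let $r=(v/w)^{1/2}$. By (A1), $zf'(z)$ is integrable, and integration by parts gives $\E[z_1(\log f)'(z_1)]=-1$. A Taylor expansion then yields
\begin{equation*}
\KL(p_v\|p_w)=-\log r+\E[\log f(z_1)-\log f(rz_1)]\leq r-1-\log r+K(r-1)^2/2 .
\end{equation*}
This proves the first claim. The second follows from Pinsker's inequality, and is trivial when $|v-w|>1$. \hfill$\square$

\subsection{Proof of the error bound for the strata}
\noindent\textbf{Proof of Theorem \ref{thm:strata}:} Each $\hat u_t^{(i)}$ is a function of $x_1,\dots,x_{t-1}$ with values in $[0,2]$, which gives the bound on $J_n$. Let $p=1/(2\ell)$, $\mu=\E[|z_1|^{2p}]$ and
\begin{equation*}
u_t=\mu v_t^p=\E[|x_t|^{1/\ell}\mid\F_{t-1}],\qquad u_t^*=\E[y_t\mid\F_{t-1}].
\end{equation*}
As $f$ is bounded near zero, $c\leq\mu\leq1$, and so $u_t\geq u_{\min}:=\mu K^{-p}\geq c$. Since $\E[|x_t|^{2s}]\leq C$, both $\E[(|x_t|^{1/\ell}-2)_+^2]$ and $\P(|\xi(x_t)|>\ell)$ are at most $Ce^{-c\ell}\leq1/n$. By Jensen's inequality,
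\begin{equation}\label{eq:trunc}
\E[(u_t-u_t^*)^2]\leq1/n,\qquad\E[(u_t-\min\{u_t,2\})^2]\leq1/n .
\end{equation}

\emph{Step 1: the transformed recursion contracts.} Extend $g$ to $v=0$ by continuity, and let $G(x,u)=\min\{\mu g(x,(u/\mu)^{1/p})^p,2\}$ for $u\geq0$. Then $\min\{u_t,2\}=G(x_{t-1},u_{t-1})$. By (A2), $G$ is $(K/\ell)$-Lipschitz in $\xi(x)$. With $v=(u/\mu)^{1/p}$ and $g_v=\partial g/\partial v$, the two inequalities in (A2) give, for almost every $u$,
\begin{equation*}
|\partial G/\partial u|\leq(g/v)^{p-1}|g_v|=(v|g_v|/g)^{1-p}|g_v|^p\leq\kappa^p .
\end{equation*}
Hence $G$ is $\kappa^p$-Lipschitz in $u$.

\emph{Step 2: one pass.} We use the standard regret bound for running averages (see Cesa-Bianchi and Lugosi 2006). If $y_{(1)},\dots,y_{(k)}\in[0,2]$ have running averages $\bar y_j$, and $\bar y_0=1$, the updating formula for the sample variance gives
\begin{equation*}
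\sum_{j=1}^k(y_{(j)}-\bar y_{j-1})^2=\sum_{j=1}^k(y_{(j)}-\bar y_k)^2+\sum_{j=1}^k\frac{(y_{(j)}-\bar y_{j-1})^2}{j}.
\end{equation*}
The last sum is at most $4(1+\log k)$. There are at most $C\delta^{-2}=C\sqrt n$ cells in pass $i$. Thus, for any sequence $G_t$ that is constant on cells,
\begin{equation}\label{eq:regret}
\sum_{t=1}^n(y_t-\hat u_t^{(i)})^2\leq\sum_{t=1}^n(y_t-G_t)^2+C\sqrt n\log n .
\end{equation}
Take $G_1=1$. For $t\geq2$, let $G_t$ be the value of $G$ at a fixed point of the bin of $x_{t-1}$ and at $u=\delta\lfloor\hat u_{t-1}^{(i-1)}/\delta\rfloor$. By Step 1,
\begin{equation}\label{eq:approx}
|G_t-\min\{u_t,2\}|\leq\kappa^p|\hat u_{t-1}^{(i-1)}-u_{t-1}|+(K+1)\delta+2\I(|\xi(x_{t-1})|>\ell).
\end{equation}
Both $G_t$ and $\hat u_t^{(i)}$ are $\F_{t-1}$-measurable. After taking expectations, we may therefore replace $y_t$ by $u_t^*$ on both sides of \eqref{eq:regret}. Let $\eta_i^2=n^{-1}\sum_t\E[(\hat u_t^{(i)}-u_t)^2]$. Then \eqref{eq:trunc}--\eqref{eq:approx} and Minkowski's inequality give
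\begin{equation*}
\eta_i\leq\kappa^p\eta_{i-1}+Cn^{-1/4}(\log n)^{1/2}.
\end{equation*}

\emph{Step 3: conclusion.} As $\eta_0\leq C$ and $1-\kappa^p\geq c/\ell$, we obtain $\eta_{\ell^2}\leq C\kappa^{\ell/2}+C\ell n^{-1/4}(\log n)^{1/2}$. Let $w_k=(\max\{k\delta,u_{\min}\}/\mu)^{1/p}\geq1/K$. Since $u_{\min}\geq c$,
\begin{equation*}
|\log v_t-\log w_{k_t}|\leq C\ell|u_t-k_t\delta|\leq C\ell\bigl(|u_t-\hat u_t^{(\ell^2)}|+\delta\bigr).
\end{equation*}
Hence \eqref{eq:error} holds with $e_n=C\ell^2n^{-1/4}(\log n)^{1/2}$. \hfill$\square$

\subsection{Proofs of asymptotic properties of the interval}
We argue along an arbitrary sequence of models in $\mathcal P$, which gives uniformity. Sums over $t$ run over the block $\mathcal T$ under consideration. Let $\F_*$ be the trivial $\sigma$-field for $\mathcal T_1$, and let $\F_*=\F_{n_1}$ for $\mathcal T_2$. All windows below are $\F_*$-measurable. We write $\E_*$ and $\P_*$ for conditioning on $\F_*$.

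Fix a constant $\bar v$ such that $\P(v_t>\bar v-1)\leq1/2$ for all $t$ and $P$. Let $\Omega_n$ be the event that $v_t\leq\bar v$ for at least $n/8$ dates of the block. Theorem \ref{thm:lln}, with $\varphi(v)=\min\{1,(\bar v-v)_+\}$, shows that $\P(\Omega_n)\to1$.

\subsubsection{Decomposing the statistic}
Fix a window $I=[b,b+h)$, and let $A(x)=\I(x\geq b+h/2)$. Let $Q(u)=\P(|z_1|>u^{-1/2})$ and $m(x,v)=Q(g(x,v))$, so that $m_t:=m(x_t,v_t)=\E[Y_t\mid\F_t]$. For $v\geq1/K$, let $p_v(I)=\int_Ip_v(x)dx$. Let $\pi(v)$ and $\bar m(v)$ be the means of $A$ and $m(\cdot,v)$ under $p_v$ conditioned on $I$. Let $m^-(v)$ and $m^+(v)$ be the corresponding means of $m(\cdot,v)$ on the left and the right half of $I$. Define
\begin{align}
\Delta(v)&=\int_I(A(x)-\pi(v))(m(x,v)-\bar m(v))p_v(x)dx\notag\\
&=p_v(I)\pi(v)(1-\pi(v))(m^+(v)-m^-(v)),\label{eq:Delta}\\
\varphi_I(v)&=h^{-1}\int_I(A(x)-\pi(v))^2m(x,v)(1-m(x,v))p_v(x)dx .\notag
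\end{align}
Write $\pi_t=\pi(v_t)$ and $\bar m_t=\bar m(v_t)$.

\begin{lemma}\label{lem:regular}
The following holds for all windows and all $v,w\geq1/K$.
\begin{itemize}
\item[(i)] $c/h\leq p_v(x)/p_v(I)\leq C/h$ on $I$, $c\leq\pi(v)\leq1-c$, and $p_v(I)\leq Ch$.
\item[(ii)] $|\pi(v)-\pi(w)|\leq Ch\,d(v,w)$ and $|\bar m(v)-\bar m(w)|\leq Cd(v,w)$.
\item[(iii)] $\varphi_I/C\in\Lambda$. If $v\leq\bar v$, then $p_v(I)\geq ch$ and $\varphi_I(v)\geq c$.
\item[(iv)] $\P_*(N\notin[cnh,Cnh],\ \Omega_n)\leq Cn^{-2/3}$.
\end{itemize}
\end{lemma}
\noindent\textbf{Proof:} For $x\in\mathcal X$, the argument $y=xv^{-1/2}$ of $f$ is bounded. Hence $\log p_v$ varies by at most $Ch$ on $I$. This gives (i), and also $|\pi(v)-1/2|\leq Ch$.

The derivative of $\log p_v(x)$ with respect to $\log v$ is $-(1+y(\log f)'(y))/2$. By (A1), it is bounded and $C$-Lipschitz in $x\in\mathcal X$. The derivative with respect to $\log v$ of the conditional mean of a fixed function with values in $[0,1]$ is the conditional covariance of that function with this score. It is therefore at most $Ch$ in absolute value. Together with $|\pi(v)-1/2|\leq Ch$, this proves the first bound in (ii). Next,
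\begin{equation}\label{eq:Q}
uQ'(u)=\tfrac12u^{-1/2}\bigl(f(u^{-1/2})+f(-u^{-1/2})\bigr)
\end{equation}
is bounded on $[1/K,\infty)$. By (A2), $m(x,v)$ is thus $C$-Lipschitz in $\log v$, and the second bound follows.

These facts also show that $\varphi_I$ is bounded and $C$-Lipschitz in $\log v$, and hence in $v$. For $v\leq\bar v$ and $x\in\mathcal X$, we have $p_v(x)\geq c$ and $1/K\leq g(x,v)\leq C$, so that $c\leq m(x,v)\leq1-c$. This proves (iii).

Finally, $\sum_tp_{v_t}(I)$ lies between two constant multiples of $nh$ on $\Omega_n$, and $N-\sum_tp_{v_t}(I)$ is a martingale with conditional second moment at most $Cnh$. Chebyshev's inequality and $nh\geq n^{2/3}$ give (iv). \hfill$\square$\medskip

Define $R$ by the decomposition
\begin{equation}\label{eq:decomp}
S=M+Z+R,\qquad M=\sum_t\iota_t(A_t-\pi_t)(Y_t-m_t),\qquad Z=\sum_t\iota_t(A_t-\pi_t)(m_t-\bar m_t).
\end{equation}
The $t$th term of $M$ is $\F_{t+1}$-measurable and has mean zero given $\F_t$. The sum of the conditional variances of these terms is $\langle M\rangle=\sum_t\iota_t(A_t-\pi_t)^2m_t(1-m_t)$. The $t$th term of $Z$ is $\F_t$-measurable and has mean $\Delta(v_t)$ given $\F_{t-1}$. The next lemma shows that the use of strata in place of the unobserved volatility has a negligible effect.

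\begin{lemma}\label{lem:remainder}
Under \eqref{eq:S}, $\E[|R|/(\chi\sqrt{nh})]\leq C\varepsilon_n\log n=o(1/\log n)$, and
\begin{equation*}
V=\langle M\rangle+\sum_t\iota_t(A_t-\pi_t)^2(m_t-\bar m_t)^2+o_P(nh).
\end{equation*}
\end{lemma}
\noindent\textbf{Proof:} Let $w_k$ be as in \eqref{eq:error}, and put $\pi_k^\circ=\pi(w_k)$, $m_k^\circ=\bar m(w_k)$ and $N_k=\sum_t\iota_t\I(k_t=k)$. Sums over $k$ run over the strata with $N_k>0$. Let $\mathcal E=\E_*[\sum_td(v_t,w_{k_t})^2]$, so that $\E[\mathcal E]\leq ne_n^2$. Since $v_t$ and $k_t$ are $\F_{t-1}$-measurable, Lemma \ref{lem:regular} gives
\begin{equation}\label{eq:two}
\E_*\Bigl[\sum_t\iota_t(\pi_t-\pi_{k_t}^\circ)^2\Bigr]\leq Ch^3\mathcal E,\qquad
\E_*\Bigl[\sum_t\iota_t(\bar m_t-m_{k_t}^\circ)^2\Bigr]\leq Ch\mathcal E .
\end{equation}

\emph{Step 1: the stratum averages.} Let $\zeta_t$ be martingale differences with $|\zeta_t|\leq1$, and let $\upsilon_t\in\{0,1\}$ be predictable. At time $t$, the process $(\sum_{r\leq t}\upsilon_r\zeta_r)^2/(1+\sum_{r\leq t}\upsilon_r)$ has a conditional mean increment of at most $\upsilon_t/(1+\sum_{r\leq t}\upsilon_r)$. Summing these bounds gives
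\begin{equation}\label{eq:selfnorm}
\E_*\Bigl[\frac{(\sum_t\upsilon_t\zeta_t)^2}{1+\sum_t\upsilon_t}\Bigr]\leq\log(n+1).
\end{equation}
Take $\upsilon_t=\iota_t\I(k_t=k)$. Then \eqref{eq:selfnorm} applies to $\zeta_t=\iota_t(A_t-\pi_t)$ and to $\zeta_t=\iota_t(m_t-\bar m_t)$, with $\F_{t-1}\vee\sigma(\iota_t)$ as the past at time $t$. It also applies to $\zeta_t=Y_t-m_t$, with $\F_t$ as the past. Now
\begin{equation*}
N_k(\bar A_k-\pi_k^\circ)^2\leq\frac2{N_k}\Bigl(\sum_t\upsilon_t(A_t-\pi_t)\Bigr)^2+2\sum_t\upsilon_t(\pi_t-\pi_k^\circ)^2,
\end{equation*}
and there is a similar bound for $\bar Y_k$, based on $Y_t-m_k^\circ=(Y_t-m_t)+(m_t-\bar m_t)+(\bar m_t-m_k^\circ)$. Summing over $k$ and using \eqref{eq:two}--\eqref{eq:selfnorm},
\begin{equation}\label{eq:averages}
\begin{aligned}
\E_*\Bigl[\sum_kN_k(\bar A_k-\pi_k^\circ)^2\Bigr]&\leq C(J_n\log n+h^3\mathcal E),\\
\E_*\Bigl[\sum_kN_k(\bar Y_k-m_k^\circ)^2\Bigr]&\leq C(J_n\log n+h\mathcal E).
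\end{aligned}
\end{equation}

\emph{Step 2: the numerator.} Recentering within each stratum gives
\begin{equation*}
S=\sum_t\iota_t(A_t-\pi_{k_t}^\circ)(Y_t-m_{k_t}^\circ)-\sum_kN_k(\bar A_k-\pi_k^\circ)(\bar Y_k-m_k^\circ),
\end{equation*}
and therefore
\begin{align*}
R={}&\sum_t\iota_t(\pi_t-\pi_{k_t}^\circ)(Y_t-\bar m_t)+\sum_t\iota_t(A_t-\pi_t)(\bar m_t-m_{k_t}^\circ)\\
&+\sum_t\iota_t(\pi_t-\pi_{k_t}^\circ)(\bar m_t-m_{k_t}^\circ)-\sum_kN_k(\bar A_k-\pi_k^\circ)(\bar Y_k-m_k^\circ).
\end{align*}
The second sum is a martingale. The first is a sum of two martingales, by the split $Y_t-\bar m_t=(Y_t-m_t)+(m_t-\bar m_t)$. By \eqref{eq:two} and $h\leq2B$, each has conditional second moment at most $Ch\mathcal E$. We bound the last two sums by the Cauchy--Schwarz inequality, using \eqref{eq:two} and \eqref{eq:averages}. Altogether,
\begin{equation*}
\E_*[|R|]\leq C\bigl(J_n\log n+(J_nh\mathcal E\log n)^{1/2}+h^2\mathcal E\bigr).
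\end{equation*}
Divide by $\chi\sqrt{nh}$, use $\sqrt{nh}\geq n^{1/3}$ and $h^{3/2}/\chi\leq H_n^{3/2}$, and take expectations. This proves the first claim.

\emph{Step 3: the denominator.} Let $V^*=\sum_t\iota_t(A_t-\pi_t)^2(Y_t-\bar m_t)^2$. Then
\begin{equation*}
|V-V^*|\leq2\sum_t\iota_t\bigl(|\bar A_{k_t}-\pi_t|+|\bar Y_{k_t}-\bar m_t|\bigr).
\end{equation*}
By the Cauchy--Schwarz inequality, $\E_*[N]\leq Cnh$, \eqref{eq:two} and \eqref{eq:averages},
\begin{equation*}
\E[|V-V^*|/(nh)]\leq C(J_nn^{-2/3}\log n+e_n^2)^{1/2}\to0 .
\end{equation*}
Finally, $\E[(Y_t-\bar m_t)^2\mid\F_t]=m_t(1-m_t)+(m_t-\bar m_t)^2$. Replacing $(Y_t-\bar m_t)^2$ in $V^*$ by this conditional mean leaves a martingale with conditional second moment at most $Cnh$. This martingale is $o_P(nh)$. \hfill$\square$

\subsubsection{Coverage}
\noindent\textbf{Proof of Theorem \ref{thm:coverage}:} We prove (a); the proof of (b) is symmetric. Let $I$ be the first of the windows $I_0^-,\dots,I_{j_n}^-$ whose left endpoint is at least $\gamma$. Let $\mathcal N$ be the event that there is such a window, and put $I=I_0^-$ outside $\mathcal N$. Both $I$ and $\mathcal N$ are $\F_*$-measurable. By \eqref{eq:LU},
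\begin{equation}\label{eq:first}
\P(L_n\geq\gamma)\leq\P(T(I)<-q,\ \mathcal N).
\end{equation}

Let $\mu_t$ be the unconditional law of $v_t$, and let $s_n^2=h\sum_t\int\varphi_I\,d\mu_t$. This variable is $\F_*$-measurable, and $cnh\leq s_n^2\leq Cnh$ by Lemma \ref{lem:regular}(iii). The difference $\langle M\rangle-h\sum_t\varphi_I(v_t)$ is a martingale with conditional second moment at most $Cnh$. Theorem \ref{thm:lln} is uniform over $\Lambda$, so it applies to the random function $\varphi_I/C$. Consequently, $\langle M\rangle/s_n^2\to1$ in probability. The terms of $M/s_n$ are martingale differences bounded by $Cn^{-1/3}$. The martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1, with a constant limiting variance) therefore gives
\begin{equation}\label{eq:clt}
M/s_n\dto\mathrm N(0,1).
\end{equation}

Fix $\epsilon\in(0,q)$. By Lemma \ref{lem:remainder}, $V/s_n^2\geq1-o_P(1)$ and $R/(\chi s_n)=o_P(1)$. On $\mathcal N$, every $g(\cdot,v)$ is non-decreasing on $I$, so the negative part of $Z$ is $O_P(1)$ on $\mathcal N$ by Lemma \ref{lem:sign} below. Outside an event of vanishing probability, the event on the right-hand side of \eqref{eq:first} thus implies $M/(\chi s_n)<-(q-\epsilon)$. As $\chi\geq1$, it implies $M/s_n<-(q-\epsilon)$. Now use \eqref{eq:clt}, and let $\epsilon\downarrow0$.

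The final claim follows by applying (a) to the left endpoint of $\Gamma(P)$, and (b) to its right endpoint. \hfill$\square$

\begin{lemma}\label{lem:sign}
If every $g(\cdot,v)$ is non-decreasing on $I$, then $\P_*(Z<-y)\leq e^{-cy}$ for all $y>0$.
\end{lemma}
\noindent\textbf{Proof:} The function $m(\cdot,v)$ is non-decreasing on $I$, with values in $[0,1]$. Its conditional variance on $I$ is therefore at most the conditional mean of $|m(x,v)-m(b+h/2,v)|$, which is at most $m^+(v)-m^-(v)$. Let $\zeta_t$ be the $t$th term of $Z$. By \eqref{eq:Delta} and Lemma \ref{lem:regular}(i), there is a constant $C\geq1$ with
\begin{equation*}
\E[\zeta_t^2\mid\F_{t-1}]\leq C\Delta(v_t)=C\E[\zeta_t\mid\F_{t-1}].
\end{equation*}
Since $e^{-u}\leq1-u+u^2$ for $|u|\leq1$, it follows that $\E[e^{-\zeta_t/C}\mid\F_{t-1}]\leq1$. Hence $\E_*[e^{-Z/C}]\leq1$, and Markov's inequality applies. \hfill$\square$

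\subsubsection{Length}
Here $P_n\in\mathcal C$. By convexity, $D_\pm(r)/r$ is non-decreasing. If $\rho_\nu^\pm$ is finite, then
\begin{equation}\label{eq:growth}
(\nu r)^{1/2}D_\pm(r)\geq(r/\rho_\nu^\pm)^{3/2}\quad\text{for }r\geq\rho_\nu^\pm,\qquad\text{so that}\qquad\rho_{\nu/y}^\pm\leq y^{1/3}\rho_\nu^\pm\quad\text{for }y\geq1 .
\end{equation}
By (A2) and (A4) with $v=1$, $\psi$ is $C$-Lipschitz on $\mathcal X$, and so $\rho_n^\pm\geq cn^{-1/3}$. A \emph{family} is a collection of windows with lengths in $\{h_0,\dots,h_{j_n}\}$ and at most six windows of each length. A family has at most $C\log n$ members.\medskip

\noindent\textbf{Proof of Theorem \ref{thm:length}:} \emph{Part (a).} We treat $L_n$; the case of $U_n$ is symmetric. Apply Lemma \ref{lem:power} to the family $\{I_j^-\}$ with $\lambda=q$. By \eqref{eq:growth}, the number $\rho$ in that lemma is of the same order as $\rho_n^-$. Let
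\begin{equation*}
r=\max\{y\rho,\ |\hat\gamma_n-\gamma|,\ n^{-1/3}\}\leq2B=h_0 .
\end{equation*}
Every $I_j^-$ with $h_j\geq r$ lies in $(-\infty,\gamma]$. As $V\leq N$, the inequality $S<-q\chi\sqrt N$ implies $T<-q$. Hence, with probability at least $1-Cy^{-3}-o(1)$, we have $T(I_j^-)<-q$ for all $j$ with $h_j\geq r$. The smallest such $h_j$ is less than $2r$, so that $L_n\geq\hat\gamma_n-4r\geq\gamma-5r$. As $y$ may be arbitrarily large, this proves (a).

\emph{Parts (b) and (c).} Consider the non-random family of all windows $[ih_j,(i+1)h_j)$, $i\in\mathbb Z$, $2\leq j\leq j_n$, that are contained in $[\gamma-3h_j,\gamma+3h_j]$. Call level $j$ \emph{correct} if, among the members of length $h_j$, all those in $(-\infty,\gamma]$ are declared falling, and none of those in $[\gamma,\infty)$ is.

By \eqref{eq:bisection}, $b_j$ is a multiple of $h_j$, and the intervals $\mathcal J_j=[b_j-2h_j,b_j+2h_j]$ are nested and contain $\hat\gamma_n$. Also $\gamma\in\mathcal J_2=[-B,B]$. Suppose that $\gamma\in\mathcal J_j$ and that level $j$ is correct. Then the two windows in \eqref{eq:bisection} belong to the family. If such a window is declared falling, its left endpoint is less than $\gamma$. If it is not, its right endpoint is greater than $\gamma$. In the three cases of \eqref{eq:bisection}, we obtain $\gamma<b_j$, $\gamma>b_j$ and $|\gamma-b_j|<h_j$, respectively. In each case $\gamma\in\mathcal J_{j+1}$. By induction, if all levels with $h_j\geq r$ are correct, then
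\begin{equation}\label{eq:pilot}
|\hat\gamma_n-\gamma|\leq4\max\{r,n^{-1/3}\}.
\end{equation}

For (b), apply Lemma \ref{lem:power} with $\lambda=0$ on both sides of $\gamma$. All levels with $h_j\geq y\rho_n$ are correct with probability at least $1-Cy^{-3}-o(1)$. By \eqref{eq:pilot}, $|\hat\gamma_n-\gamma|=O_P(\rho_n)$, and (a) completes the proof.

For (c), apply Lemma \ref{lem:power} to the left of $\gamma$, where now $\rho\leq C\rho_{n'}^-$ by \eqref{eq:growth}, and apply Lemma \ref{lem:false} to the right of $\gamma$. By \eqref{eq:pilot}, $|\hat\gamma_n-\gamma|=O_P(\rho_{n'}^-)$. The claim about $L_n$ follows from (a), $\rho_n^-\leq\rho_{n'}^-$ and $L_n<\hat\gamma_n$. \hfill$\square$

\begin{lemma}\label{lem:power}
Let $\lambda=\lambda_n\geq0$, $\nu=n/(1+\lambda)^2$ and $\rho=\rho_\nu^-$. Suppose that \eqref{eq:S} holds and $\rho=o(H_n)$. For any family and any sufficiently large constant $y$, the following holds with probability at least $1-Cy^{-3}-o(1)$: every member that lies in $(-\infty,\gamma]$ and has length $h\geq y\rho$ satisfies $S<-\lambda\chi\sqrt N$. The same is true with $\rho=\rho_\nu^+$, members in $[\gamma,\infty)$, and the inequality $S>\lambda\chi\sqrt N$.
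\end{lemma}
\noindent\textbf{Proof:} We prove the first statement. The argument uses only that $\gamma$ minimizes $\psi$, so the second follows by symmetry. Let $I=[b,b+h)$ be such a member. By (A4), $m(\cdot,v)$ is non-increasing on $I$, so $\Delta(v)\leq0$ for all $v$. For $v\leq\bar v$,
\begin{align*}
m^-(v)-m^+(v)&\geq c\bigl(m(b+h/4,v)-m(b+h/2,v)\bigr)\\
&\geq c\bigl(\psi(b+h/4)-\psi(b+h/2)\bigr)\geq cD_-(h/2).
\end{align*}
The first inequality follows from monotonicity and Lemma \ref{lem:regular}(i). The second follows from (A4), since $Q'\geq c$ on $[1/K,C]$ by \eqref{eq:Q}. The third holds because $b+h/2\leq\gamma-h/2$, and $-\psi'\geq D_-(h/2)/(h/2)$ to the left of $\gamma-h/2$. With $\tau=\sqrt{nh}\,D_-(h/2)$, equation \eqref{eq:Delta} and Lemma \ref{lem:regular} give a constant $c_1>0$ such that
\begin{equation*}
\sum_t\Delta(v_t)\leq-2c_1\tau\sqrt{nh}\qquad\text{on }\Omega_n .
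\end{equation*}

The martingales $M$ and $Z-\sum_t\Delta(v_t)$ have conditional second moments at most $Cnh$. Their sum exceeds $c_1\tau\sqrt{nh}$ with probability at most $C/\tau^2$. By Lemmas \ref{lem:regular}(iv) and \ref{lem:remainder}, the probability that $\Omega_n$ occurs and that $N>Cnh$ or $|R|>\chi\sqrt{nh}$ is $o(1/\log n)$, uniformly over the members. On $\Omega_n$ and outside these events,
\begin{equation}\label{eq:power}
S+\lambda\chi\sqrt N\leq\bigl(-c_1\tau+C(1+\lambda)\chi\bigr)\sqrt{nh}.
\end{equation}
For $y\geq2$, \eqref{eq:growth} with $r=h/2$ gives $\tau\geq\frac12(1+\lambda)(h/\rho)^{3/2}$. Hence
\begin{equation*}
\tau/\chi\geq\tfrac12(1+\lambda)\min\{y,H_n/\rho\}^{3/2},
\end{equation*}
and the right-hand side of \eqref{eq:power} is negative for large $y$ and $n$. The lengths decrease geometrically, so the bounds $C/\tau^2$ add up to at most $Cy^{-3}$ over the family. The other exceptional probabilities add up to $o(1)$, and $\P(\Omega_n)\to1$. \hfill$\square$

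\begin{lemma}\label{lem:false}
Suppose that \eqref{eq:S} holds, and let $\lambda=2\sqrt{\log\log n}$. For any non-random family, the probability that some member in $[\gamma,\infty)$ satisfies $S<-\lambda\chi\sqrt N$ tends to zero.
\end{lemma}
\noindent\textbf{Proof:} It suffices to bound the probability for a single member, intersected with $\Omega_n$, by $o(1/\log n)$, uniformly over the members. By Lemmas \ref{lem:regular}(iv), \ref{lem:remainder} and \ref{lem:sign}, we may assume that $cnh\leq N\leq Cnh$, $|R|\leq\chi\sqrt{nh}$ and $Z\geq-\sqrt{nh}$. Then $S<-\lambda\chi\sqrt N$ implies $M<-(\lambda-C)\sqrt N$.

Given $\F_t$, the $t$th term of $M$ is centered and lies in an interval of length $\iota_t$. Hoeffding's lemma gives $\E[\exp(-\vartheta M-\vartheta^2N/8)]\leq1$ for all $\vartheta>0$. For $u,y>0$, the choice $\vartheta=2y/\sqrt u$ yields
\begin{equation*}
\P(M<-y\sqrt N,\ u\leq N\leq2u)\leq e^{-y^2}.
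\end{equation*}
A bounded number of intervals $[u,2u]$ cover $[cnh,Cnh]$. The remaining probability is therefore at most $C\exp(-(\lambda-C)^2)=o(1/\log n)$. \hfill$\square$

\subsubsection{Lower bounds}
\noindent\textbf{Proof of Theorem \ref{thm:lower}:} \emph{Part (a).} Let $\eta\leq K^{-2}$, $u=(n\rho_n)^{-1/2}$ and $E=[\gamma-\rho_n,\gamma+\rho_n]$. Since $\rho_n\geq cn^{-1/3}$, we have $u\to0$. By \eqref{eq:rho}, $D_\pm(\rho_n)\geq u$ for both signs, with equality for at least one of them. Suppose that $D_+(\rho_n)=u$; the other case is symmetric. Define $\widetilde P_n$ by replacing $g$ with
\begin{equation*}
\tilde g(x,v)=\begin{cases}\max\{g(x,v),\ g(\gamma,v)+K\eta u\},&x\in E,\\ g(x,v),&x\notin E.\end{cases}
\end{equation*}
At the endpoints of $E$, (A4) gives $g(x,v)-g(\gamma,v)\geq u/K\geq K\eta u$, so $\tilde g$ is continuous. The two Lipschitz conditions in (A2) are preserved when a positive constant is added, and when maxima are taken. Moreover, $0\leq\tilde g-g\leq K\eta u\I(x\in E)$. Hence $\widetilde P_n\in\mathcal P$, with $K+1$ in place of $K$.

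By (A4) and convexity, $g(\gamma+\eta\rho_n,v)-g(\gamma,v)\leq KD_+(\eta\rho_n)\leq K\eta u$. Thus both $\gamma$ and $\gamma+\eta\rho_n$ belong to $\Gamma(\widetilde P_n)$. Under $\widetilde P_n$, an honest interval contains both points with probability at least $1-4a-o(1)$. By Lemma \ref{lem:kl}, the divergence between the two laws of the data is at most $Cn(\eta u)^2\rho_n=C\eta^2$. The claim follows from Pinsker's inequality.

\emph{Part (b).} Here the constants may also depend on the TS-AGARCH parameters. Let $r=\eta n^{-1/5}$. On $E=[\gamma-2r,\gamma]$, replace the term $\alpha_2(x-\gamma)^2$ in \eqref{eq:ts} by $4\alpha_2r(\gamma-r-x)_+$, which is the positive part of its tangent at $\gamma-2r$. The new NIC is convex, and $0\leq g-\tilde g\leq\alpha_2r^2\I(x\in E)$. The new model belongs to $\mathcal P$ for constants that do not depend on $n$, and $\gamma-r$ is one of its points of asymmetry. Under this model, $\widetilde L_n<\gamma-r$ with probability at least $1-a-o(1)$. By Lemma \ref{lem:kl}, the divergence is at most $Cnr^5=C\eta^5$, and Pinsker's inequality gives the claim.

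\emph{Part (c).} Let $\eta\leq1/2$, $z_t\sim\mathrm N(0,1)$ and $v_1=1$. Consider the integers $k$ with $\gamma_k:=2^{-k}\in[n^{-1/4},n^{-1/8}]$. There are at least $c\log n$ of them. Define $\epsilon_k>0$ by $n'\epsilon_k^2\gamma_k^3=(2\eta)^3$, so that $\epsilon_k\to0$ uniformly in $k$. Let
\begin{equation*}
\psi_0(x)=(-x)_+,\qquad\psi_k(x)=\max\{(-x)_+,\ \epsilon_k(\gamma_k-x)_+\},
\end{equation*}
and let $P^{(k)}$ be the model with $g(x,v)=1+\psi_k(x)+v/2$. These models belong to $\mathcal C$ with $s=1/2$, $\kappa=3/4$ and a fixed $K$. For $k\neq0$, the smallest minimizer of $\psi_k$ is $\gamma_k$, and $0\leq\psi_k-\psi_0\leq\epsilon_k\gamma_k\I(|x|\leq\gamma_k)$. By Lemma \ref{lem:kl},
\begin{equation*}
\KL(P^{(k)}\|P^{(0)})\leq Cn\epsilon_k^2\gamma_k^3\leq C\eta^3\log\log n .
\end{equation*}

The events $F_k=\{\gamma_k/2\leq\widetilde L_n<\gamma_k\}$ are disjoint, so we may choose $k$ with $P^{(0)}(F_k)\leq C/\log n$. The data processing inequality gives
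\begin{equation*}
\KL(P^{(k)}\|P^{(0)})\geq P^{(k)}(F_k)\log\bigl(1/P^{(0)}(F_k)\bigr)-\log2 ,
\end{equation*}
and hence $P^{(k)}(F_k)\leq C\eta^3+o(1)$. By honesty, $P^{(k)}(\widetilde L_n\geq\gamma_k)\leq a+o(1)$. Therefore
\begin{equation*}
P^{(k)}(\gamma_k-\widetilde L_n>\gamma_k/2)\geq1-a-C\eta^3-o(1).
\end{equation*}
Take $P_n=P^{(k)}$. For this model, $D_-(r)\geq\epsilon_kr$, with equality when $r\leq\gamma_k$. It follows that
\begin{equation*}
\gamma_k\leq\rho_{n'}^-\leq\frac{\gamma_k}{2\eta},\qquad\rho_n^-\leq\frac{\gamma_k}{2\eta(\log\log n)^{1/3}},
\end{equation*}
which gives all the assertions in (c). \hfill$\square$

\begin{lemma}\label{lem:kl}
Let $P,\widetilde P\in\mathcal P$ have the same $f$ and the same law of $v_1$. Suppose that $|g(x,v)-\tilde g(x,v)|\leq u\I(x\in E)$ for all $x$ and $v$, where $u\leq1-\kappa$ and $E\subset\mathcal X$ is an interval of length $|E|$. Then the laws of $(x_1,\dots,x_n)$ satisfy $\KL(P\|\widetilde P)\leq Cnu^2|E|$.
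\end{lemma}
\noindent\textbf{Proof:} Including $v_1$ among the observations can only increase the divergence. Let $v_t$ and $\tilde v_t$ be obtained by running the two recursions from the same $v_1$ on the same returns. By (A2),
\begin{equation*}
|v_t-\tilde v_t|\leq u\sum_{i=1}^{t-1}\kappa^{i-1}\I(x_{t-i}\in E)\leq\frac u{1-\kappa}\leq1 .
\end{equation*}
Since $\P(x_{t-i}\in E)\leq C|E|$, it follows that $\E[(v_t-\tilde v_t)^2]\leq Cu^2|E|$ under $P$. By the chain rule for the divergence and Lemma \ref{lem:scale},
\begin{equation*}
\KL(P\|\widetilde P)\leq\sum_{t=1}^n\E[\KL(p_{v_t}\|p_{\tilde v_t})]\leq Cnu^2|E| .
\end{equation*}
\hfill$\square$

\end{document}
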